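# Sharp Gain Bounds for Prescribed-Time Event-Triggered Control of Matrix-Scaled Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how large the gain $\beta$ must be in the prescribed-time event-triggered controller of Sunny and Warier for matrix-scaled networks. Their theorem asserts consensus with bounded inputs whenever $\beta\lambda_*>1$, where $\lambda_*$ is the spectral gap. We show that on a star the closed loop can diverge for every gain. Consensus is restored if $\sqrt\sigma$ times the ratio of the largest to the smallest degree is at most $1/8$, where $\sigma$ is the triggering parameter. In this range, we find the worst-case value of $\beta\lambda_*$ needed for bounded inputs in two settings. For complete graphs with $n\ge3$ agents of dimension $d\ge2$, it has order $1+nd/\ln(1/\sigma)$. For two agents of dimension $d\ge 2$ whose scaling matrices have angle at most a fixed $\varphi\in(0,\pi/2)$, it has order $(1+d/\ln(d/\sigma))^{2\varphi/\pi}$. The lower bounds are attained by trajectories of the triggered system, for every admissible sampling period.

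## 1 Introduction

Vehicle teams and sensor networks often have to settle into a pattern using only local exchanges. Scaled consensus [1] prescribes ratios between the final states. Matrix-scaled consensus [2], [3] replaces the ratios by definite matrices. These need not be symmetric, and rotations and shears are used in [3] to generate formations.

When the task has a deadline $T$, prescribed-time control [4], [5] multiplies the feedback by $\beta/(T-t)$. With continuous communication, the inputs stay bounded once $\beta$ exceeds the reciprocal of the spectral gap. To save communication, the authors of [6] combine time scaling with event triggering. Sunny and Warier [7] treat matrix-scaled networks with a sampled relative-threshold rule of the kind used in [8]. They claim that the same gain condition suffices on every connected graph.

Known limitations of prescribed-time control concern measurement noise [9] and the divergence of the gain integral [10]. The authors of [11] show that level triggering can perform worse than periodic sampling in large noisy networks. These works do not address the gain that triggering requires, and the review [12] lists the relation between gain and network size among the remaining problems.

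This article shows that both conclusions of the theorem in [7] can fail. It gives corrected conditions and proves that their order cannot be improved in the two settings of the abstract. The loss occurs on complete undirected graphs and is caused by the asymmetry of the scaling matrices.

The upper bounds use characteristic functions [13] and the Blaschke-product method behind the resolvent estimates of [14], [15]. The examples draw on classical averaging, the spectral sensitivity of Toeplitz matrices [16], and the relation between compressions and critical points of polynomials [17]. Spectral sensitivity alone gives no lower bound here, because the triggering error cannot be chosen by an adversary. The main work is to make the rule itself produce a harmful error.

Section 2 gives the model and two matrix lemmas. Section 3 proves the upper and lower bounds, and Section 4 concludes.

## 2 Problem Statement and Preliminaries

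*Notations:* Norms are Euclidean or induced. For a square matrix $X$, let $\operatorname{Re}X=(X+X^*)/2$ and $W(X)=\{v^*Xv:\|v\|=1\}$, with $v$ complex. We call $X$ positive definite if $\operatorname{Re}X\succ0$. It has *angle at most* $\varphi$ if $W(X)$ lies in the sector $|\arg z|\le\varphi$. For example, a planar rotation through $\varphi<\pi/2$ has angle $\varphi$. The matrix $J$ is the nilpotent shift, $Je_j=e_{j+1}$. Complex $m\times m$ scaling matrices are regarded as real $2m\times2m$ matrices.

*Network graph:* The graph is connected and undirected, with $n\ge2$ nodes and Laplacian $\mathcal L$. Node $k$ has degree $n_k$, and the extreme degrees are $n_{\min}$ and $n_{\max}$. We write $L=\mathcal L\otimes I$, so $\|L\|\le2n_{\max}$.

**Lemma 1** (Crouzeix–Palencia [18]). *If $g$ is holomorphic near $W(X)$, then $\|g(X)\|\le(1+\sqrt2)\max_{W(X)}|g|$.*

The next lemma is a consequence of standard properties of the characteristic function [13].

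**Lemma 2.** *Let $F$ be $N\times N$, with $\|F\|<1$ and spectral radius at most $\rho$. Put $D_F=(I-F^*F)^{1/2}$. If $\rho<|\zeta|=R\le1$, then*
$$\|D_F(\zeta-F)^{-1}D_{F^*}\|\le1+\Big(\frac{1-\rho R}{R-\rho}\Big)^N.$$

*Proof.* Let $\Theta=D_F(\zeta-F)^{-1}D_{F^*}-F^*$ and $y=(\zeta-F)^{-1}D_{F^*}v$. The unitary matrix $\begin{bmatrix}F&D_{F^*}\\D_F&-F^*\end{bmatrix}$ maps $(y,v)$ to $(\zeta y,\Theta v)$. Hence $\|\Theta v\|\ge\|v\|$ for all $v$, and so $\|\Theta\|\le|\det\Theta|$.

From $F^*D_{F^*}=D_FF^*$ we get $\Theta D_{F^*}=D_F(\zeta-F)^{-1}(I-\zeta F^*)$. Thus $|\det\Theta|$ is the product of $|1-\zeta\bar\lambda|/|\zeta-\lambda|$ over the eigenvalues $\lambda$ of $F$. Each factor is at most $(1-\rho R)/(R-\rho)$. ∎

*Problem Statement:* Agent $k$ obeys $\dot x_k=u_k\in\mathbb R^d$ and has a positive or negative definite scaling matrix $S_k$. Define
$$M_k=\operatorname{sgn}(S_k)S_k,\quad a_k=\lambda_{\min}(\operatorname{Re}M_k),\quad \mu_k=\|M_k\|,\quad a=\min_ka_k,\quad\mu=\max_k\mu_k .$$
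Let $M=\operatorname{blkdiag}(M_k)$. The spectral gap $\lambda_*$ is the least real part of a nonzero eigenvalue of $ML$.

Put $q_k=S_kx_k$, and let $\hat q_k$ be its last broadcast value. Write $\varepsilon=\hat q-q$, $z=Lq$ and $\hat z=L\hat q$. For $\sigma\in(0,1)$, the controller of [7] is
$$u_k=-\frac{\beta}{T-t}\operatorname{sgn}(S_k)\hat z_k .$$
All agents broadcast at $t=0$. At the instants $t_l=T(1-e^{-l\delta})$, agent $k$ broadcasts if
$$\|\varepsilon_k\|\ge c_k\|\hat z_k\|,\qquad c_k=\frac{\sqrt\sigma\,a_k}{n_k\sqrt{2(\mu_k^2+\mu^2)}}.\tag{1}$$
The period $\delta>0$ is *admissible* if it meets the condition of [7],
$$h:=\beta\delta<\frac{(1-\sigma)a}{4n_{\max}\mu^2}.\tag{2}$$

A broadcast changes $\hat z$, so (1) has two natural readings. Either all agents test once, using the values held just before $t_l$, or the test is repeated until no agent with nonzero error satisfies it. All results below hold under both readings.

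We ask for which gains the vectors $S_kx_k(t)$ reach a common limit as $t\to T$ while $u$ stays bounded.

## 3 Gain Limits of Distributed Prescribed-Time Event-Triggered Control

In the time $s=\beta\ln(T/(T-t))$, the sampling period is $h$ and
$$q'=-M\hat z,\qquad \|u\|=(\beta/T)\,e^{s/\beta}\|\hat z\|.\tag{3}$$
The required gain is therefore the reciprocal of the decay rate of $\hat z$. We first give sufficient conditions.

**Theorem 1.** *Let $N=(n-1)d$, and assume $\gamma:=\sqrt\sigma\,n_{\max}/n_{\min}\le1/8$. For every $\beta>0$, admissible $\delta$ and initial state, the network reaches matrix-scaled consensus as $t\to T$. Moreover, $u(t)\to0$ in each of the following cases.*

*(a) $\beta\lambda_*\ge3+8N/\ln(1/\gamma)$.*

*(b) Every $M_k$ has angle at most $\varphi\in(0,\pi/2)$, and $\beta\lambda_*\ge C_\varphi\big(1+N/\ln(N/\gamma)\big)^{2\varphi/\pi}$, where $C_\varphi$ depends only on $\varphi$.*

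*Proof.* Let $D=\operatorname{blkdiag}(a_kI)$. On the $N$-dimensional space $\operatorname{im}L$, define
$$B=L^{1/2}ML^{1/2},\qquad F=I-hB,\qquad Y=D^{1/2}L^{1/2}.$$
The eigenvalues of $B$ are the nonzero eigenvalues of $ML$. Also $Y^*Y\preceq\operatorname{Re}B$ and $\|B\|\le b_0:=2n_{\max}\mu$. By (2), $hb_0\le1/2$ and
$$h\|Bw\|^2\le2hn_{\max}\mu^2\|L^{1/2}w\|^2\le\tfrac12\operatorname{Re}w^*Bw .$$
The same holds for $B^*$. It follows that
$$D_F^2,\ D_{F^*}^2\succeq\tfrac32hY^*Y,\qquad |1-h\xi|\le1-\tfrac34h\operatorname{Re}\xi\quad\text{for }\xi\in W(B).\tag{4}$$
Take $0<r\le3\lambda_*/8$ and $R=1-hr\ge13/16$. The spectral radius of $F$ is at most $\rho=1-3h\lambda_*/4<R$.

*A small-gain criterion.* Let $w=L^{1/2}q$, and let the index $l$ denote values just after the $l$th sampling instant. Then
$$w_{l+1}=Fw_l-hBL^{1/2}\varepsilon_l,\qquad \hat z_l=L^{1/2}w_l+L\varepsilon_l .$$
At $\zeta=1+hp$, the transfer function from $D^{-1/2}\varepsilon$ to $D^{1/2}\hat z$ is $pZ(p)$, where $Z(p)=Y(p+B)^{-1}Y^*$.

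Since $c_k\le\kappa a_k$ with $\kappa=\sqrt2\gamma/b_0$, rule (1) gives $\|D^{-1/2}\varepsilon_l\|\le\kappa\|D^{1/2}\hat z_{l'}\|$. Here $l'=l-1$ under the first reading and $l'=l$ under the second. Suppose that
$$\gamma\|pZ(p)\|\le b_0/2\quad\text{whenever }|1+hp|=R.\tag{5}$$
Use the truncated norms $\|f\|_j^2=\sum_{l\le j}R^{-2l}\|f_l\|^2$. Causality and Parseval's identity give
$$\|D^{1/2}\hat z\|_j\le\text{const}+\frac{b_0}{2\gamma}\frac{\kappa}{R}\|D^{1/2}\hat z\|_j\le\text{const}+\tfrac78\|D^{1/2}\hat z\|_j ,$$
with a constant independent of $j$. Thus $\hat z=O(e^{-rs})$. Consequently $q$ converges, $\varepsilon\to0$ and $Lq\to0$. By (3), $u\to0$ if $\beta>1/r$.

For $|p|\ge2b_0$, we have $\|pZ(p)\|\le2\|Y\|^2\le2b_0$, so (5) holds. For $|p|\le2b_0$, it is enough that $\gamma\|Z(p)\|\le1/4$.

*Case (a).* Choose $\lambda_*/r=8/3+8N/\ln(1/\gamma)$. Then
$$\frac{1-\rho R}{R-\rho}\le1+\frac{2r}{3\lambda_*/4-r}\le\gamma^{-1/(3N)}.$$
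Since $(p+B)^{-1}=h(\zeta-F)^{-1}$, Lemma 2 and (4) give $\gamma\|Z\|\le\frac23(\gamma+\gamma^{2/3})\le\frac14$. This proves (a), and also consensus for every $\beta>0$.

*Case (b).* Now $B$ has angle at most $\varphi$. Put $\alpha=2\varphi/\pi$, and fix $c>0$ with $c\le\alpha/12$ and $11c^\alpha\le1$. Set
$$\tau=c\min\{1,\ln(N/\gamma)/N\},\qquad p_0=\tau^\alpha\lambda_*/2,\qquad r=p_0\cos\varphi/8 .$$
For a unit vector $v$, let $y=(p+B)^{-1}Y^*v$, so that
$$p\|y\|^2+y^*By=(Yy)^*v.\tag{6}$$
Together with $\|Yy\|^2\le\operatorname{Re}y^*By$, this gives
$$\|Z(p)\|\le\sup_{\xi\in W(B)}\frac{\operatorname{Re}\xi}{|p+\xi|}.\tag{7}$$
If $\operatorname{Re}\xi\ge4r$, then (4) gives $|p+\xi|\ge\frac34\operatorname{Re}\xi-r\ge\frac12\operatorname{Re}\xi$. Otherwise $|\xi|\le p_0/2$. Hence $\|Z(p)\|\le2$ when $|p|\ge p_0$, which suffices.

Now let $|p|<p_0$ and $A=\|p(p+B)^{-1}\|$. For a unit vector $v'$, the vector $y'=(\bar p+B^*)^{-1}v'$ satisfies
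$$\|Yy'\|^2\le\|y'\|+|p|\|y'\|^2\le(A+A^2)/|p|.$$
Taking adjoints gives $|p|\|y\|^2\le A+A^2$. Then (6) gives $\|Yy\|^2\le\|Yy\|+A+A^2$, so $\|Z(p)\|\le1+A$.

To bound $A$, we may assume that the eigenvalues $\Lambda_j$ of $B$ lie in the open sector, by adding a small multiple of $I$ and passing to the limit. Using principal powers, define
$$b(\xi)=\prod_{j=1}^N\frac{\Lambda_j^{1/\alpha}-\xi^{1/\alpha}}{\bar\Lambda_j^{1/\alpha}+\xi^{1/\alpha}},\qquad g(\xi)=\frac{p}{p+\xi}\Big(1-\frac{b(\xi)}{b(-p)}\Big).$$
Then $b(B)=0$, so $g(B)=p(p+B)^{-1}$. On the sector, $|b|\le1$.

The disc $|\xi+p|\le|p|/2$ avoids the branch cut because $\operatorname{Re}p<0$. On it, $|\xi/\Lambda_j|^{1/\alpha}\le\tau$, so $e^{-3N\tau}\le|b|\le e^{3N\tau}$. Therefore $|g|\le4e^{6N\tau}$ on the boundary of the disc and on the part of the sector outside it. The maximum principle extends this bound into the disc.

Lemma 1 now gives $\|Z(p)\|\le11e^{6N\tau}$. Finally, $\gamma\tau\le c(N/\gamma)^{-1/2}$ and $e^{6N\tau}\le(N/\gamma)^{\alpha/2}$. Hence
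$$\gamma\|pZ(p)\|\le11(\gamma\tau)^\alpha e^{6N\tau}\lambda_*/2\le b_0/2 .$$
This proves (5), and (b) follows from the value of $r$. ∎

For the first two lower bounds, we add a fast rotation to every scaling matrix. The error then becomes a sawtooth whose mean acts as negative damping.

**Lemma 3.** *Fix the graph, $\sigma$, and complex $m\times m$ matrices $K_k$. Put $a_k^0=\lambda_{\min}(\operatorname{Re}K_k)$ and assume $\min_ka_k^0=0$. Let $S_k=K_k+(i\Omega+\Omega^{-1})I$. With $\Pi_\lambda$ the eigenprojections of $L$, define on $\operatorname{im}L$*
$$\mathcal A=\sum_{\lambda>0}\lambda\,\Pi_\lambda\operatorname{blkdiag}\Big(K_k-\frac{\lambda\sqrt\sigma\,a_k^0}{4n_k}I\Big)\Pi_\lambda .$$
*Suppose $\mathcal A$ has an eigenvalue with real part less than $r\in\mathbb R$. For large $\Omega$, there is an open cone of initial states from which $e^{rs}\|z\|\to\infty$ and $e^{rs}\|\hat z\|\to\infty$, for all $\beta$ and admissible $\delta$. The fraction of directions in this cone tends to one as $\Omega\to\infty$.*

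*Proof.* All estimates are for $\Omega\to\infty$, uniformly over trajectories and admissible periods. We have $a=1/\Omega$ and $\mu_k=\Omega+O(1)$. Thus
$$h=O(\Omega^{-3}),\qquad \Omega c_k\to g_k:=\sqrt\sigma a_k^0/(2n_k).$$

*Size of the error.* Let $\Gamma\ge1$ bound all $\Omega c_k$. Suppose $\|\varepsilon\|\le2\Gamma\|z\|/\Omega$ after a sampling instant, as holds initially. Before the next instant, $z$ and $\varepsilon$ change by $O(\Omega^{-2})\|z\|$, so $\|\varepsilon\|\le3\Gamma\|z\|/\Omega$. Resets only decrease $\|\varepsilon\|$, so every value of $\hat z$ used in a test is $z+O(\|z\|/\Omega)$. The last test therefore restores the bound $2\Gamma\|z\|/\Omega$.

By induction, these estimates hold at all times. With $K=\operatorname{blkdiag}(K_k)$, they give
$$z'=-i\Omega Lz-LKz-iL^2(\Omega\varepsilon)+O(\|z\|/\Omega).\tag{8}$$
Fix a length $\bar s$. Consider any time interval of that length, relabel it $[0,\bar s]$, and normalize $\|z(0)\|=1$. By (8), $y=e^{i\Omega Ls}z$ and $y'$ are $O(1)$ there.

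*Mean of the error.* Split the interval into pieces of length comparable to $\Omega^{-3/2}$. On one piece, $z_k$ and all values of $\hat z_k$ equal $v+o(1)$ for a fixed vector $v$. We claim that the mean of $\Omega\varepsilon_k$ on the piece is $\frac i2g_kv+o(1)$.

Fix $\eta>0$. If $g_k\|v\|\le\eta$, rule (1) gives $\Omega\|\varepsilon_k\|\le\eta+o(1)$ after the first sample in the piece. The claim then holds up to an error $2\eta$.

Otherwise, after a broadcast at $s_b$ and until the next one,
$$\varepsilon_k(s)=i\Omega(s-s_b)(v+o(1)).$$
Since $h=o(\Omega^{-2})$, the next broadcast comes after a time $(g_k+o(1))\Omega^{-2}$. The mean of $\Omega\varepsilon_k$ over that time is $\frac i2g_kv+o(1)$. The incomplete intervals at the two ends of the piece last $O(\Omega^{-2})$, because $\varepsilon_k=O(1/\Omega)$ moves with velocity $i\Omega(v+o(1))$. They are negligible. Letting $\eta\to0$ proves the claim.

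*Averaging.* The matrix $e^{i\Omega Ls}$ changes by $o(1)$ on each piece. With $G=\operatorname{blkdiag}(g_kI)$, equation (8) becomes
$$y(s)=y(0)-\int_0^se^{i\Omega Ls'}\big(LK-\tfrac12L^2G\big)e^{-i\Omega Ls'}y(s')\,ds'+o(1).$$
Terms coupling distinct eigenvalues of $L$ are $O(1/\Omega)$, by integration by parts. The remaining terms form $\mathcal A$. Grönwall's inequality yields
$$z(\bar s)=e^{-i\Omega L\bar s}e^{-\mathcal A\bar s}z(0)+o(1)\|z(0)\|.\tag{9}$$

*An invariant cone.* Let $P$ be the spectral projection of $\mathcal A$ for its eigenvalues of least real part $r_0$. It commutes with $L$. Choose $r_1\in(r_0,r)$ below the real parts of all other eigenvalues. Take $\bar s$ so large that, for all $z$,
$$\|e^{-\mathcal A\bar s}Pz\|\ge2e^{-r_1\bar s}\|Pz\|,\qquad\|e^{-\mathcal A\bar s}(I-P)z\|\le\tfrac12e^{-r_1\bar s}\|(I-P)z\|.$$
Fix $\eta>0$. For large $\Omega$, (9) shows that each step of length $\bar s$ preserves the cone $\|Pz\|>\eta\|(I-P)z\|$ and multiplies $\|Pz\|$ there by at least $e^{-r_1\bar s}$. Within a step, $\|z\|$ changes by a bounded factor. This proves the growth statements.

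Finally, $z(0)/(i\Omega)\to Lx(0)$, and the excluded directions shrink to the proper subspace $\ker(PL)$ as $\eta\to0$. ∎

The first application shows that the restriction on $\gamma$ in Theorem 1 is necessary, apart from its numerical constant.

**Theorem 2.** *Let $\sigma\in(0,1)$ and $n>4/\sqrt\sigma$. On the star with $n$ nodes, take*
$$S_{\rm hub}=\begin{bmatrix}\Omega^{-1}&-\Omega\\\Omega&\Omega^{-1}\end{bmatrix},\qquad S_{\rm leaf}=S_{\rm hub}+I_2 .$$
*For large $\Omega$, there is an open cone of initial states from which $\|x(t)\|\to\infty$ as $t\to T$, for every $\beta>0$ and admissible $\delta$. The fraction of directions in this cone tends to one as $\Omega\to\infty$.*

*Proof.* Use Lemma 3 with $K_{\rm hub}=0$ and $K_{\rm leaf}=1$. The Laplacian eigenvalue $n$ is simple, with eigenvector $(n-1,-1,\dots,-1)$. The leaves carry a fraction $1/n$ of its squared norm. Thus $\mathcal A$ has the eigenvalue $1-n\sqrt\sigma/4<0$, and we may take $r=0$. ∎

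For example, five planar agents suffice when $\sigma=3/4$. The next theorem matches Theorem 1(a).

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For all $n\ge3$, $d\ge2$ and $\sigma\in(0,1)$, the complete graph admits positive definite scaling matrices and an initial state such that $\|u(t)\|\to\infty$ as $t\to T$, for every admissible $\delta$, whenever*
$$\beta\lambda_*\le c\Big(1+\frac{nd}{\ln(2/\sigma)}\Big).$$

*Proof.* We use Lemma 3 in complex dimension $\lfloor d/2\rfloor$. If $d$ is odd, append a real coordinate with scaling $\Omega$ and initial value zero. This coordinate stays zero and adds only the nonzero eigenvalue $n\Omega$. It preserves $a_k$ and the estimate $\mu_k=\Omega+O(1)$, so the proof of the lemma still applies.

Number the agents $0,\dots,n-1$, and put $\omega=e^{2\pi i/n}$. Here $L=n\Pi$, where $\Pi$ projects onto $\sum_ky_k=0$. On that subspace,
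$$\mathcal A=n\,\Pi\operatorname{blkdiag}(K_k-\theta a_k^0I)\Pi,\qquad\theta=\frac{n\sqrt\sigma}{4(n-1)}\in\Big[\frac{\sqrt\sigma}4,\frac38\Big].$$
We construct matrices $K_k$ with two properties, where $C$ is absolute.

- (i) All eigenvalues of $\Pi K\Pi$ on $\operatorname{im}\Pi$ have real part at least $3/16$.
- (ii) Some eigenvalue of $\mathcal A/n$ has real part at most $C\min\{1,\ln(2/\sigma)/(nd)\}$.

Property (i) gives $\lambda_*\ge3n/16$. The theorem then follows from (ii), Lemma 3 and (3).

For $m\ge1$, define the unitary map $U_k(v_1,\dots,v_m)=(\omega^kv_m,v_1,\dots,v_{m-1})$. Make the unitary change of coordinates
$$\tilde y_{lm+j}=n^{-1/2}\sum_k\omega^{-kl}y_{k,j},\qquad 0\le l<n,\quad 1\le j\le m.$$
It turns $\operatorname{blkdiag}(U_k)$ into the cyclic shift on $nm$ coordinates, and $\Pi$ deletes the first $m$ of them. The compression of $\operatorname{blkdiag}(U_k)$ to $\operatorname{im}\Pi$ is therefore $J$, of size $\nu=(n-1)m$. The projection onto agent $0$ compresses to the matrix $Q$ with $Q_{jj'}=1/n$ for $j\equiv j'\pmod m$ and zero entries elsewhere.

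*Case $d\ge6$.* Take $m=\lfloor d/2\rfloor-2$. Let $\eta_0=1/\nu$ and $\eta_k=0$ for $k\ne0$, and set
$$K_k=\big((1+1/\nu)I-U_k\big)\oplus\begin{bmatrix}2+\eta_k&1\\-1&\eta_k\end{bmatrix}.$$
Then $a_k^0=\eta_k$. The first blocks compress to $(1+1/\nu)I-J$. The second blocks compress to a matrix with eigenvalues $1$ and $1+(n-1)/(n\nu)$. This proves (i).

The first block of $\mathcal A/n$ is $(1+1/\nu)I-(J+\theta Q/\nu)$. Put
$$\rho=(\theta/16)^{4/\nu},\qquad j_0=\lceil\nu/4\rceil,\qquad v_j=\min\{j,j_0\}\rho^{-j}.$$
For $j>j_0$, we have $(Jv)_j=\rho v_j$. For $j\le j_0$, we have $(Jv)_j=\rho v_j-\rho^{1-j}$.

In the latter case, at least $\lfloor(n-1)/2\rfloor\ge n/4$ indices $j'\equiv j\pmod m$ satisfy $j'\ge\nu/2+1$. Each has $v_{j'}\ge(\nu/4)\rho^{-j-\nu/4}$. Hence $\theta(Qv)_j/\nu\ge\rho^{-j}\ge\rho^{1-j}$.

It follows that $(J+\theta Q/\nu)v\ge\rho v$ entrywise. By Perron–Frobenius, this nonnegative matrix has a real eigenvalue at least $\rho$. So $\mathcal A/n$ has an eigenvalue at most
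$$1+1/\nu-\rho\le\min\{2,\ (1+4\ln(16/\theta))/\nu\}.$$
Since $\nu\ge nd/11$, this proves (ii).

*Case $2\le d\le5$.* Take the scalar matrices $K_k=(15/16-\omega^k+\omega^{-2k}/16)I$. It suffices to treat complex dimension one. Here
$$a_k^0=\tfrac18\big(1-\cos(2\pi k/n)\big)\big(7-\cos(2\pi k/n)\big)\ge0,\qquad a_0^0=0 .$$
In the coordinates above, the compression of $\operatorname{diag}(\omega^k-\omega^{-2k}/16)$ is $J-\big((J^T)^2+e_{n-1}e_1^T\big)/16$. Its operator norm for the weighted norm $\sum_j2^{-j}|v_j|$ is at most $1/2+1/4$. This proves (i).

All eigenvalues of $\mathcal A/n$ have modulus at most $2$. For the other bound in (ii), put $\tau=\theta/(2-\theta)\in[\sqrt\sigma/8,1/4]$ and
$$\Psi(w)=w-\frac1{16w^2}-\tau\Big(\frac1w-\frac{w^2}{16}\Big),\qquad f(\xi)=\frac1n\sum_k\frac1{\xi-\Psi(\omega^k)}.$$
Then $K_k-\theta a_k^0=(1-\theta/2)(\Psi(1)-\Psi(\omega^k))$. If $f(\xi)=0$, the vector $y_k=1/(\xi-\Psi(\omega^k))$ is an eigenvector of $\mathcal A/n$ with eigenvalue $(1-\theta/2)(\Psi(1)-\xi)$. We locate such a zero near $\Psi(1)$.

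Let $\rho=(c'\tau)^{1/n}$, with $c'>0$ a small absolute constant. If $\rho<0.9$, then $n=O(\ln(2/\sigma))$ and (ii) already holds. Otherwise write
$$\Delta(w)=\frac{\Psi(w)-\Psi(\rho)}{w-\rho}=1+\frac{\tau w}{16}+V(w),\qquad V(w)=\frac{\tau\rho}{16}+\Big(\frac1{16\rho^2}+\frac\tau\rho\Big)\frac1w+\frac1{16\rho w^2}.$$
The triangle inequality gives $|\Delta-1|\le3/4$ for $3/4\le|w|\le4$, and $|V|,|wV'|\le1/8$ for $|w|\ge4$.

By Rouché's theorem, the real cubic $w^2\Delta(w)$ has two zeros in $|w|<3/4$. Its third zero $w_*$ is real, with $|w_*|>4$. Therefore
$$\tau w_*/16\in[-9/8,-7/8],\qquad w_*\Delta'(w_*)\in[-5/4,-3/4].$$
Consider the function $w^{n-1}/[(w^n-1)(w-\rho)\Delta(w)]$, which is $O(w^{-3})$ at infinity. Integration over $|w|=3/4$ shows that its residues outside that circle sum to $O((3/4)^n)$. The residues at the roots of unity sum to $-f(\Psi(\rho))$, and the residue at $\rho$ is $O(\rho^n)$. Hence, with absolute constants,
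$$f(\Psi(\rho))=\frac1{(1-w_*^{-n})(w_*-\rho)\,w_*\Delta'(w_*)}+O(\rho^n)\ge\frac\tau{25}-O(c'\tau)>0 .$$

The function $f$ is real on the real axis and tends to $-\infty$ from the left at each real pole. One such pole is $\Psi(1)$, and $0<\Psi(1)-\Psi(\rho)\le2(1-\rho)$. So $f$ has a zero between $\Psi(\rho)$ and $\Psi(1)$. The resulting eigenvalue is at most $2\ln(1/(c'\tau))/n$, which proves (ii). ∎

The angles in these examples approach $\pi/2$. The last theorem shows that every fixed positive angle already causes an unbounded loss, with the exponent and logarithm of Theorem 1(b).

**Theorem 4.** *For each $\varphi\in(0,\pi/2)$ there is $c_\varphi>0$ with the following property. For all $d\ge2$ and $\sigma\in(0,1)$, a two-agent network admits positive definite scaling matrices of angle at most $\varphi$ and an initial state such that $\|u(t)\|\to\infty$ as $t\to T$, for every admissible $\delta$, whenever*
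$$\beta\lambda_*\le c_\varphi\Big(1+\frac d{\ln(d/\sigma)}\Big)^{2\varphi/\pi}.$$

*Proof.* Put $\alpha=2\varphi/\pi$, $m=d-1$ and $\eta=1/m$. Expand $(1-w)^\alpha=1-\sum_{j\ge1}b_jw^j$, where $b_j>0$ and $\sum_jb_j=1$. The real $m\times m$ matrix $A=I-\sum_jb_jJ^j$ has norm at most $2$. It has angle at most $\varphi$, because
$$v^*Av=\frac1{2\pi}\int_0^{2\pi}(1-e^{i\psi})^\alpha\Big|\sum_jv_je^{ij\psi}\Big|^2d\psi .$$
Let $\mathbf 1$ be the vector of ones, and set
$$B=A+2\eta I,\qquad\chi=\eta^3\sin\varphi,\qquad X=\chi B^{-1}e_1\mathbf 1^T .$$
Since $\|B^{-1}\|\le1/(2\eta)$, we have $\|X\|\le(\eta/2)\sin\varphi$. Thus $A_1=A+\eta I-X$ and $A_2=\eta I+X$ have angle at most $\varphi$. For small $\epsilon>0$, take
$$S_1=A_1\oplus10,\qquad S_2=A_2\oplus\epsilon .$$
The nonzero eigenvalues of $ML$ are those of $S_1+S_2$, so $\lambda_*=1+2\eta$. Also $a_1\in[\eta/2,7/2]$ and $c_1=\sqrt\sigma a_1/20$, while $c_2$ and $h$ are $O(\epsilon)$. Constants in $O(\epsilon)$ may depend on $d,\sigma,\varphi$.

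Start the last coordinate of both agents at zero and omit it. Let $v=q_1-q_2$ and $\hat v=v+\varepsilon_1-\varepsilon_2$, with $v(0)=\mathbf 1$. The induction in Lemma 3 applies with different constants. If $\|\varepsilon_1\|+\|\varepsilon_2\|\le\|v\|/3$ after a sample, this sum stays below $\|v\|/2$ until the next sample. The test then reduces it to at most $\frac32(c_1+c_2)\|v\|\le\|v\|/3$. Hence $\|\hat v\|$ is always comparable to $\|v\|$, and $\varepsilon_2=O(\epsilon)\|v\|$.

*One holding interval.* Suppose agent 1 broadcasts at a time relabelled $0$, with $v=v_0$ and $\|v_0\|=1$. Until its next broadcast, $\varepsilon_1'=A_1\hat v$ and $(v+\varepsilon_1)'=-A_2\hat v$. For $s\le1/8$ in this interval,
$$\hat v=e^{-A_2s}v_0+O(\epsilon),\qquad\|e^{-A_2s}v_0-v_0\|\le3/16 .$$
Up to $O(\epsilon)$, we therefore have $\frac{13}{16}\le\|\hat v\|\le1$ and $\frac{13}{16}a_1s\le\|\varepsilon_1\|\le\frac72s$. By (1), the next broadcast occurs at a time $\vartheta\in[c_1/5,1/8]$.

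Since $X$ has rank one, $X^2=\xi X$ with $|\xi|\le1/2$. Thus $e^{-A_2s}=e^{-\eta s}\big(I-X\int_0^se^{-\xi s'}ds'\big)$, and
$$\int_0^\vartheta e^{-A_2s}ds=\vartheta_1I-\vartheta_2X,\qquad\vartheta/2\le\vartheta_1\le\vartheta,\quad\vartheta_2\ge\vartheta^2/4 .$$
Integrating $v'=-B\hat v$ gives $v(\vartheta)=\Phi v_0+O(\epsilon)$, where, entrywise,
$$\Phi=I-\vartheta_1B+\vartheta_2\chi e_1\mathbf 1^T\ \ge\ I-\vartheta_1(B-\kappa e_1\mathbf 1^T)\ \ge\ 0,\qquad\kappa=c_1\chi/20 .$$

*Slow decay.* Let $\rho=\kappa^{1/m}$, $\ell_j=\rho^j$ and $r_0=2\eta+(1-\rho)^\alpha\le3$. Then
$$(\ell^TB)_j=r_0\rho^j+\sum_{l>m-j}b_l\rho^{l+j}\le r_0\ell_j+\rho^{m+1}=r_0\ell_j+\kappa\ell_1 .$$
Consequently $\ell^T\Phi\ge(1-\vartheta_1r_0)\ell^T\ge e^{-2r_0\vartheta}\ell^T$.

The diagonal, first subdiagonal and first row of $\Phi$ are bounded below by a positive constant independent of $\epsilon$. So are all entries of any product of $m$ such matrices. Starting from $v\ge0$, the vector after $m$ holding intervals is therefore entrywise at least $(1-O(\epsilon))\Phi_m\cdots\Phi_1v$. In particular it is positive, and the argument can be repeated.

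Each group of $m$ intervals lasts between $mc_1/5$ and $m/8$. For small $\epsilon$, it follows that $\|\hat v(s)\|\ge\text{const}\cdot e^{-3r_0s}$ for all $s$, with a positive constant. By (3), $\|u\|\to\infty$ whenever $\beta\le1/(4r_0)$.

Finally, $\kappa\ge\sqrt\sigma\sin\varphi/(800m^4)$ and $1-\rho\le\min\{1,\ln(1/\kappa)/m\}$. Hence $r_0$ is at most a constant depending on $\varphi$ times $(1+d/\ln(d/\sigma))^{-\alpha}$. Since $\lambda_*\ge1$, the theorem follows. ∎

Two steps in the proof in [7] account for the disagreement with these results. After Young's inequality, the weight of agent $i$ on a neighbor's error is replaced by that neighbor's own weight, although the two can be very different. Later, the triggering error is taken to decay at the rate of the unperturbed system. Theorem 2 refutes the conclusion drawn from the first step, and Theorems 3 and 4 refute the second.

The dimension-dependent loss needs both triggering and asymmetry. If every agent broadcasts at every sample, (4) shows that $\beta\lambda_*>4/3$ suffices. If the scaling matrices are symmetric and $\gamma\le1/8$, then $W(B)\subset[\lambda_*,\infty)$, and (7) with $r=\lambda_*/4$ shows that $\beta\lambda_*>4$ suffices. For general scalings on complete graphs with $n\ge3$ and $d\ge2$, a condition on $\beta\lambda_*$ independent of $n$ and $d$ requires $\sigma$ to be exponentially small in $nd$.

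## 4 Conclusion

The controller of [7] can diverge on a star, and it reaches consensus whenever $\sqrt\sigma\,n_{\max}/n_{\min}\le1/8$. In that range, and for $d\ge2$, the worst-case normalized gain for bounded inputs has order $1+nd/\ln(1/\sigma)$ on complete graphs with $n\ge3$. It has order $(1+d/\ln(d/\sigma))^{2\varphi/\pi}$ for two agents with a fixed angle bound $\varphi\in(0,\pi/2)$. The lower bounds concern rule (1) and use scalings with a small ratio $a/\mu$. The sharp dependence on $n$ under a fixed angle bound is not determined here.

## References

[1] S. Roy, "Scaled consensus," *Automatica*, vol. 51, pp. 259–262, 2015.

[2] M. H. Trinh, D. Van Vu, Q. V. Tran, and H.-S. Ahn, "Matrix-scaled consensus," in *Proc. IEEE Conf. Decis. Control*, 2022, pp. 346–351.

[3] M. H. Trinh, H. H. Vu, N.-M. Le-Phan, and Q. N. Nguyen, "Matrix-scaled consensus over undirected networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 11, no. 6, pp. 6678–6691, 2024.

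[4] Y. Song, Y. Wang, J. Holloway, and M. Krstic, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, pp. 243–251, 2017.

[5] Y. Wang, Y. Song, D. J. Hill, and M. Krstic, "Prescribed-time consensus and containment control of networked multiagent systems," *IEEE Trans. Cybern.*, vol. 49, no. 4, pp. 1138–1147, 2019.

[6] D. Kurtoglu and T. Yucelen, "A time transformation approach to finite-time distributed control with reduced information exchange," *IEEE Control Syst. Lett.*, vol. 6, pp. 458–463, 2022.

[7] K. P. Sunny and R. R. Warier, "Prescribed-time event-triggered control for matrix-scaled networks," arXiv preprint, Sep. 2025.

[8] X. Meng and T. Chen, "Event based agreement protocols for multi-agent networks," *Automatica*, vol. 49, no. 7, pp. 2125–2132, 2013.

[9] R. Aldana-López, R. Seeber, H. Haimovich, and D. Gómez-Gutiérrez, "On inherent limitations in robustness and performance for a class of prescribed-time algorithms," *Automatica*, vol. 158, 111284, 2023.

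[10] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[11] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Anal. Hybrid Syst.*, vol. 53, 101494, 2024.

[12] Ö. Bingöl, "From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures," arXiv:2610.11964, 2026.

[13] B. Sz.-Nagy and C. Foias, *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

[14] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, pp. 189–213, 2006.

[15] O. Szehr, "Eigenvalue estimates for the resolvent of a non-normal matrix," *J. Spectr. Theory*, vol. 4, 2014.

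[16] L. Reichel and L. N. Trefethen, "Eigenvalues and pseudo-eigenvalues of Toeplitz matrices," *Linear Algebra Appl.*, vols. 162–164, pp. 153–185, 1992.

[17] R. Pereira, "Differentiators and the geometry of polynomials," *J. Math. Anal. Appl.*, vol. 285, pp. 336–348, 2003.

[18] M. Crouzeix and C. Palencia, "The numerical range is a $(1+\sqrt2)$-spectral set," *SIAM J. Matrix Anal. Appl.*, vol. 38, pp. 649–655, 2017.
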